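\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Attainable Power of Characteristic Function Tests for Symmetric Stable Distributions -- A Threshold in the Choice of the Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much local power the test of Matsui and Takemura for symmetric stable distributions can gain from another nonnegative weight $w_n$, which may depend on the sample size $n$. The exponent $\alpha\in(0,2)$ is known or estimated, parameters are estimated by maximum likelihood, and the alternatives are contiguous, with scores orthogonal to those of the null family. The answer depends on $N(w_n)$, the total mass of the weight divided by the Hilbert--Schmidt norm of the weighted covariance function.

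If $N(w_n)=o(n)$, the usual Gaussian approximation holds without any smoothness of the weights, and the Neyman--Pearson envelope is never attained. We give an exact variational formula for the best Pitman efficiency in this class as the level tends to zero. Against semistable alternatives of logarithmic frequency $\omega$ it is $O(\omega^{-1-\alpha})$.

If $N(w_n)/n$ may diverge, however slowly, the bound disappears. For each $\alpha$ and each even score we construct positive weights, converging locally uniformly to the original weight, with which the test attains the envelope at every level. For scores that are not even, no weights attain it. The case $N(w_n)\asymp n$ is left open.
\end{abstract}

\section{Introduction.}
Stable distributions are a standard model for heavy-tailed data. Their characteristic functions are elementary while their densities in general are not, so it is natural to judge their fit on the Fourier side. Let $f(x;\alpha)$ be the density with characteristic function $\Phi(t;\alpha)=e^{-|t|^\alpha}$. We write $H_1$ for the hypothesis that a random sample $X_1,\dots,X_n$ has density $\sigma^{-1}f((x-\mu)/\sigma;\alpha)$ for some $\theta=(\mu,\sigma,\alpha)$, and $H_2$ for the same hypothesis with $\alpha$ given. Matsui and Takemura (2006) reject for large values of
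\begin{equation}\label{eq:D}
D_{n,w}=n\int|\Phi_n(t)-\Phi(t;\hat\alpha)|^2\,dw(t),\qquad
\Phi_n(t)=\frac1n\sum_{j=1}^ne^{itY_j},\quad Y_j=\frac{X_j-\hat\mu}{\hat\sigma}.
\end{equation}
They take $dw=e^{-\kappa|t|}dt$ for its tractability and derive the limiting null distribution. Their simulations show that the power depends strongly on $\kappa$ and is low against some symmetric alternatives.

Our purpose is to find out how far the test can be improved through $w$. By a \emph{weight} we mean any nonzero, finite, even, nonnegative measure on $\R\setminus\{0\}$, and we identify a weight with its density when it has one. Weights may depend on $n$, on the true $\alpha$ and on the alternative.

There are two regimes. The first contains every fixed weight, and every sequence of weights carried by frequencies $n^{-1/\alpha}\ll|t|\ll n^2$. In this regime there are symmetric alternatives against which the Neyman--Pearson test has power near one, while every weight gives power at most slightly above the level. The second regime begins just beyond frequency $n^2$. There a suitable positive weight turns the squared distance (\ref{eq:D}) into the efficient score statistic of any prescribed symmetric alternative.

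For earlier work on the choice of the weight, see Tenreiro (2009) and the review of Ebner and Henze (2020). Ebner and Henze (2021) and Meintanis, Milo\v sevi\'c and Obradovi\'c (2022) compute Bahadur efficiencies for particular fixed weights. The role of the largest eigenvalue in the efficiency of a fixed quadratic test is classical (Gregory (1980)). The closest precursor of our construction is Henze (1997). He showed that, for fixed $n$, the statistic for normality with a Gaussian weight reduces to one particular linear statistic when the weight becomes flat. We use the same mechanism and show that asymptotically it produces every even linear statistic orthogonal to the null scores, in spite of the constraint $w\ge0$.

For independent observations, degenerate $U$-statistics with kernels depending on $n$ are treated by Hall (1984), Jammalamadaka and Janson (1986) and Huang and Orbanz (2024), and the scale $n^{-2}$ of the closest pair is familiar there. Estimated parameters are treated for fixed kernels by de Wet and Randles (1987) and by Cupari\'c, Milo\v sevi\'c and Obradovi\'c (2020). In our problem an expansion in $\hat\sigma$ is useless at frequencies above $\sqrt n$. We replace it by a change of variables in the sample space (Lemma \ref{lem:scale}).

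Section \ref{sec:main} states the bound and the construction. Section \ref{sec:semi} applies them to semistable alternatives and discusses critical values. The proofs are in the appendices.

\section{Main results}\label{sec:main}

\subsection{Estimators and local alternatives}
We fix $\alpha\in(0,2)$ and, by affine invariance, take $(\mu,\sigma)=(0,1)$. We drop $\alpha$ from $f$ and $\Phi$, write $P$ for the law with density $f$, and write $\|\cdot\|$ for the norm of $L^2(P)$. Let $h=(h_\mu,h_\sigma,h_\alpha)^\top$ be the score vector, $I$ the Fisher information matrix and $\nabla\Phi(t)=\E[e^{itX}h(X)]$. Under $H_2$ the third coordinate is deleted everywhere and $\hat\alpha=\alpha$. All results hold for both hypotheses.

We use the following standard consequences of the tail expansions of stable densities; see DuMouchel (1973) and Matsui (2019, Section 2). The matrix $I$ is nonsingular and $f(x)\asymp(1+|x|)^{-1-\alpha}$. The function $h(x;\alpha)$ is continuously differentiable and, locally uniformly in $\alpha$,
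\begin{equation}\label{eq:h}
|h|+(1+|x|)|\partial_xh|+|\partial_\alpha h|\le C\log^2(2+|x|).
\end{equation}
By the maximum likelihood estimator $\hat\theta$ we mean a consistent estimator which is equivariant under all affine maps, including reflection, and solves the likelihood equations with probability tending to one. With $\Delta_n(g)=n^{-1/2}\sum_jg(X_j)$ it satisfies $\sqrt n(\hat\theta-\theta)=I^{-1}\Delta_n(h)+o_P(1)$.

Let $g\in L^2(P)$ be real with $\E g=0$. A \emph{local alternative with score $g$} is a sequence of laws $P_{n,g}$ such that, under $P^n$,
\[
\log(dP_{n,g}/dP^n)=\Delta_n(g)-\|g\|^2/2+o_P(1).
\]
Departures from the null family correspond to scores in
\[
\G=\{g\in L^2(P):\ \E g=0,\ \E[gh]=0\}.
\]
Let $\Pi$ be the orthogonal projection on $\G$. Let $\xi,\xi_0,\xi_1,\dots$ be independent standard normal variables with upper $\zeta$ point $z_\zeta$. The largest limiting power of a test of asymptotic level $\zeta$ against $g\in\G$ is the Neyman--Pearson envelope
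\[
\pi^*(\zeta,g)=\Pr(\xi+\|g\|>z_\zeta).
\]

\subsection{Weights below the threshold}
Put
\[
\Psi_t(x)=\Pi e^{itx}=e^{itx}-\Phi(t)-\nabla\Phi(t)^\top I^{-1}h(x),\qquad u_g(t)=\E[g\Psi_t].
\]
Let $W$ be the isonormal Gaussian process on $L^2(P)$, and let $Z(t)=W(\re\Psi_t)+iW(\im\Psi_t)$. Its covariance function $\Gamma(t,t')=\E[\Psi_t\overline{\Psi_{t'}}]$ is the one found by Matsui and Takemura. We regard the complex space $L^2(w)$ as a real Hilbert space with norm $\|\cdot\|_w$. Then
\[
D_w:=\|Z\|_w^2=\sum_{j\ge1}\gamma_j\xi_j^2,\qquad \gamma_1\ge\gamma_2\ge\cdots\ge0,\qquad
\gamma_1=\gamma_1(w)=\max_{g\in\G,\ \|g\|=1}\|u_g\|_w^2 .
\]
Define
\begin{equation}\label{eq:N}
s(w)^2=\sum_j\gamma_j^2=\iint|\Gamma(t,t')|^2\,dw(t)\,dw(t'),\qquad N(w)=\frac{w(\R)}{s(w)} .
\end{equation}
Since $|\Gamma|\le1$, we have $N(w)\ge1$. The Gaussian approximation is valid as soon as $n$ is large compared with this index.

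\begin{thm}\label{thm:gauss}
If $N(w_n)=o(n)$, then for every $g\in L^2(P)$ with $\E g=0$,
\[
\sup_{c\in\R}\big|P_{n,g}(D_{n,w_n}>c)-\Pr(\|Z+u_g\|_{w_n}^2>c)\big|\longrightarrow0 .
\]
\end{thm}

\begin{cor}\label{cor:range}
The condition $N(w_n)=o(n)$ holds in the following cases.
\begin{enumerate}
\item[(i)] $w_n(t)=e^{-\kappa_n|t|}$, where $n^2\kappa_n\to\infty$ and $\kappa_n=o(n^{1/\alpha})$.
\item[(ii)] $w_n$ is any weight carried by $\{t_n\le|t|\le T_n\}$, where $nt_n^\alpha\to\infty$ and $T_n=o(n^2)$.
\end{enumerate}
\end{cor}

Let $\pi(\zeta,g)$ be the supremum of $\limsup_nP_{n,g}(D_{n,w_n}>c_n)$ over all weights with $N(w_n)=o(n)$ and all constants $c_n$ with $\limsup_nP^n(D_{n,w_n}>c_n)\le\zeta$. It is governed by the smallest cost of a Fourier majorant of $g$,
\begin{equation}\label{eq:r}
r(g)^2=\inf\Big\{\sum_{i\ge1}\|g_i\|^2:\ g_i\in\G,\ \sum_{i\ge1}|u_{g_i}(t)|^2\ge|u_g(t)|^2\text{ for all }t\Big\}\le\|g\|^2 .
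\end{equation}

\begin{thm}\label{thm:bound}
Let $g\in\G$ and $g\ne0$.
\begin{enumerate}
\item[(i)] For $0<\zeta<1$,
\[
\pi(\zeta,g)\le\min\Big\{\Pr\big(\big|\xi+\|g\|\big|>z_{\zeta/2}\big),\ \zeta+r(g)+\tfrac12r(g)^2\Big\}<\pi^*(\zeta,g).
\]
\item[(ii)] Let $c_\zeta=\sqrt{2\log(1/\zeta)}$. As $\zeta\to0$, $\pi(\zeta,c_\zeta g)$ tends to $0$ if $r(g)<1$, and to $1$ if $r(g)>1$.
\end{enumerate}
\end{thm}

For $\pi^*$, statement (ii) holds with $\|g\|$ in place of $r(g)$. Multiplying a score by $c$ amounts to multiplying the sample size by $c^2$. Therefore the best Pitman efficiency below the threshold, in the limit of small levels, is exactly
\[
e(g)=r(g)^2/\|g\|^2 .
\]

\subsection{Weights above the threshold}
Let $\chi$ be the Fourier transform of a smooth even probability density supported in $[-1,1]$, chosen so that $\chi\ge0$. A convolution square gives such a density. We consider
\begin{equation}\label{eq:wn}
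w_n(t)=e^{-\kappa|t|}+n^{-1/4}q(t)\chi(t/T_n),\qquad
q(t)=c_0t^2+\sum_{l=1}^Lc_l\cos(x_lt),
\end{equation}
where $c_0>0$, the other coefficients are real, and $T_n/n^2\to\infty$. Since $q$ is negative only on a bounded set, $w_n$ is positive for large $n$.

The Fourier transform of $q(t)\chi(t/T_n)$ consists of finitely many spikes of width $2/T_n$. With high probability all differences $Y_j-Y_k$, $j\ne k$, miss them. The second term of $w_n$ then contributes a linear statistic to $D_{n,w_n}$, and $q$ can be chosen to control that statistic.

\begin{thm}\label{thm:attain}
Let $g\in\G$, $g\neq0$, $0<\zeta<1$ and $\kappa>0$. Let $N_n$ be any sequence with $N_n/n\to\infty$.
\begin{enumerate}
\item[(i)] Suppose that $g$ is even. There are positive weights $w_n$ of the form {\rm(\ref{eq:wn})}, with $q$ depending on $n$, and constants $m_n$, such that $w_n(t)\to e^{-\kappa|t|}$ locally uniformly, $N(w_n)\le N_n$ for large $n$, and under $P^n$
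\begin{equation}\label{eq:score}
n^{-1/4}(D_{n,w_n}-m_n)=\Delta_n(g)+o_P(1).
\end{equation}
The test which rejects when $D_{n,w_n}>m_n+n^{1/4}\|g\|z_\zeta$ has asymptotic level $\zeta$. Its limiting power against $P_{n,cg}$ is $\pi^*(\zeta,cg)$ for every $c>0$.
\item[(ii)] Suppose that $g$ is not even. Then for all weights $w_n$ and constants $c_n$ with $\limsup_nP^n(D_{n,w_n}>c_n)\le\zeta$, we have $\limsup_nP_{n,g}(D_{n,w_n}>c_n)<\pi^*(\zeta,g)$.
\end{enumerate}
\end{thm}

In particular, the condition $N(w_n)=o(n)$ in Theorems \ref{thm:gauss} and \ref{thm:bound} cannot be relaxed to $N(w_n)\le N_n$ for any sequence with $N_n/n\to\infty$.

\section{Analysis of power against semistable alternatives}\label{sec:semi}
The difference between the two regimes can be arbitrarily large, even for close relatives of the stable laws. For $\omega\ge1$ let
\begin{equation}\label{eq:semi}
\Phi_\epsilon(t)=\exp\big\{-|t|^\alpha\big(1+\epsilon\cos(\omega\log|t|)\big)\big\}.
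\end{equation}
For small $|\epsilon|$ this is a characteristic function (Appendix \ref{app:semi}). It is semistable, because $\Phi_\epsilon(at)=\Phi_\epsilon(t)^{a^\alpha}$ for $a=e^{2\pi/\omega}$. Let $g_\omega^\circ$ be the score at $\epsilon=0$ and put $g_\omega=\Pi g_\omega^\circ$. This even function is the score of the same path when $\sigma$, and under $H_1$ also $\alpha$, is adjusted linearly in $\epsilon$.

\begin{thm}\label{thm:semi}
There are $c,C>0$, depending only on $\alpha$, such that $r(g_\omega)\le C$ and $\|g_\omega\|^2\ge c\,\omega^{1+\alpha}$ for all large $\omega$. Hence $e(g_\omega)=O(\omega^{-1-\alpha})$.
\end{thm}

Taking $g=\omega^{-(1+\alpha)/4}g_\omega$ with $\omega$ large in Theorems \ref{thm:bound} and \ref{thm:attain}, we obtain the following.

\begin{cor}
For $0<\zeta<1$ and $\delta>0$ there is a symmetric semistable local alternative with two properties. At asymptotic level $\zeta$, all weights with $N(w_n)=o(n)$ have limiting power at most $\zeta+\delta$. Whenever $N_n/n\to\infty$, some weights with $N(w_n)\le N_n$ for large $n$ have limiting power at least $1-\delta$.
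\end{cor}

\begin{rem}
Under $H_1$, Matsui and Takemura propose three critical values. Two are suprema over a range of exponents, which we take to contain $\alpha$. These are constants and are covered above. The third is $c_n(\hat\alpha)$, where $c_n(\beta)$ is the upper $\zeta$ point of $D_{n,w_n}$ under $f(x;\beta)$. The bounds and the construction apply to it as well.

Indeed, if $\sqrt n(\beta_n-\alpha)\to a$, then sampling from $f(x;\beta_n)$ is a local alternative with score $ah_\alpha$, and $u_{h_\alpha}=0$. Below the threshold, Theorem \ref{thm:gauss} therefore places $c_n(\hat\alpha)$ between the upper $\zeta\pm\delta$ points of $D_{w_n}$ with probability tending to one, for every $\delta>0$. Above the threshold, (\ref{eq:score}) and $\E[gh_\alpha]=0$ give $n^{-1/4}(c_n(\hat\alpha)-m_n)\to\|g\|z_\zeta$ in probability. Both conclusions persist under local alternatives by contiguity.
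\end{rem}

\begin{rem}
The weights of Theorem \ref{thm:attain} are designed for one $\alpha$ and one direction, and they rely on the absence of near ties. They show what the class (\ref{eq:D}) contains and are not proposed as omnibus tests. We make no claim about fixed alternatives, about $\alpha=2$, or about the best power when $N(w_n)\asymp n$.
\end{rem}

\appendix
\section{Proofs of Theorem \ref{thm:gauss} and Corollary \ref{cor:range}}
Constants $c,C$ do not depend on $w$ or $n$. We write $s=s(w)$ and $N=N(w)$, and put
\[
v(t)=\min(|t|^\alpha,1),\qquad b(t)=\min(|t|^\eta,|t|^{-2}),\qquad \eta=\min(\alpha,2-\alpha)/4 .
\]
Since $\nabla\Phi(t)=(it,-\alpha|t|^\alpha,-|t|^\alpha\log|t|)^\top\Phi(t)$, we have $|\nabla\Phi|\le Cv^{1/2}b$.

\subsection{Moment bounds}
\begin{lem}\label{lem:block}
Let $B$ be one of the sets $\{2^{-k-1}<|t|\le2^{-k}\}$, $k\ge0$, or $\{k<|t|\le k+1\}$, $k\ge1$. Then $\int_Bv\,dw\le C\gamma_1$. Moreover, for $0<p<1$,
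\begin{equation}\label{eq:sum}
\int vb\,dw\le C\gamma_1\le Cs,\qquad \int_{|t|\le1}v^p\,dw\le C_p\,sN^{1-p}.
\end{equation}
\end{lem}
\begin{proof}
The continuous function $\|\Psi_t\|^2=1-\Phi^2-\nabla\Phi^\top I^{-1}\overline{\nabla\Phi}$ is equivalent to $2|t|^\alpha$ at $0$ and tends to $1$ at infinity. It is positive for $t\ne0$: since $\partial_xh\to0$ at infinity, $e^{itx}$ is not a linear combination of $1$ and the components of $h$. Hence $\|\Psi_t\|^2\asymp v(t)$.

Also $\|\Psi_{t'}-\Psi_t\|^2\le2|t'-t|^\alpha$. So for a small fixed $\delta$ we have $|\Gamma(t',t)|\ge\|\Psi_t\|^2/2$ on $J_t=\{t':|t'-t|\le\delta\min(|t|,1)\}$. Apply the variational formula for $\gamma_1$ to the real and imaginary parts of $\overline{\Psi_t}/\|\Psi_t\|$. This gives $w(J_t)\|\Psi_t\|^2/4\le2\gamma_1$. A bounded number of intervals $J_t$ with $t\in B$ cover $B$, which proves the first claim.

Summing over $B$ gives the first bound in (\ref{eq:sum}). For the second, the part where $v>1/N$ is a geometric sum bounded by $C_psN^{1-p}$, and the rest is at most $N^{-p}w(\R)=sN^{1-p}$.
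\end{proof}

Let $\Psi(x)$ be the element $t\mapsto\Psi_t(x)$ of $L^2(w)$, and put
\[
K(x,y)=\langle\Psi(x),\Psi(y)\rangle_w=\int\Psi_t(x)\overline{\Psi_t(y)}\,dw(t).
\]
For independent $X,X'\sim P$ we have $\E K(x,X')=0$, $\E K(X,X')^2=s^2$ and $\E K(X,X)=\E D_w$.

\begin{lem}\label{lem:mom}
We have
\[
\E K(X,X')^4\le Cs^4N^2,\quad \E\big(\E[K(X,X')^2|X]\big)^2\le Cs^4N,\quad \Var K(X,X)\le Cs^2N .
\]
\end{lem}
\begin{proof}
Write $K=K_0+K_1$ according to $|t|\le1$ and $|t|>1$. For $|t|\le1$, both $\E|\Psi_t|^2$ and $\E|\Psi_t|^4$ are at most $Cv(t)$. Minkowski's inequality and (\ref{eq:sum}) give
\begin{gather*}
\|K_0(X,X')\|_4+\|K_0(X,X)\|_2\le C\int_{|t|\le1}v^{1/2}dw\le CsN^{1/2},\\
\big\|\E[K_0(X,X')^2|X]^{1/2}\big\|_4\le C\int_{|t|\le1}v^{3/4}dw\le CsN^{1/4}.
\end{gather*}
Next, $K_1(x,y)=k(x-y)+K_2(x,y)$, where $k(x)=\int_{|t|>1}e^{itx}dw$. By (\ref{eq:sum}),
\[
|K_2(x,y)|\le Cs(1+|h(x)|)(1+|h(y)|),
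\]
and $h$ has all moments. Since $\E K_1(X,X')^2=\iint_{|t|,|t'|>1}|\Gamma|^2dw\,dw\le s^2$, we obtain
\begin{equation}\label{eq:k}
\E k(X-X')^2\le Cs^2 .
\end{equation}
As $|k|\le Ns$, it follows that $\E k(X-X')^4\le Cs^4N^2$. Finally, $\Phi\ge0$ and $f\le C\,f*f$, so for every $x$
\[
\E k(x-X')^2=\iint_{|t|,|t'|>1}e^{i(t-t')x}\Phi(t-t')\,dw\,dw\le\E k(X')^2\le Cs^2 .
\]
The constant $k(0)$ does not affect $\Var K(X,X)$, and all three bounds follow.
\end{proof}

\subsection{Replacement by Gaussian variables}
Let $A\subset\{1,\dots,n\}$ with $|A|/n\to p\in(0,1)$. For $x\in\R^n$ put
\[
U_A(x)=\frac1{ns}\sum_{j,k\in A,\ j\ne k}K(x_j,x_k),\qquad \Delta_A(a;x)=\frac1{\sqrt n}\sum_{j\in A}a(x_j).
\]
We write $\mathbf X=(X_1,\dots,X_n)$. The next lemma uses Lindeberg's method for multilinear forms, as in Rotar' (1979).

\begin{lem}\label{lem:lind}
Let $N(w_n)=o(n)$, $\lambda\in\R$ and $a\in L^2(P)$ with $\E a=0$. Then
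\[
\E\exp\{i\lambda U_A(\mathbf X)+i\Delta_A(a;\mathbf X)\}-\E\exp\{i\lambda p(D_{w_n}-\E D_{w_n})/s+i\sqrt p\,W(a)\}\to0 .
\]
\end{lem}
\begin{proof}
Replace the pairs $(\Psi(X_j),a(X_j))$, $j\in A$, one at a time by independent copies $(Z_j,a_j)$ of $(Z,W(a))$. These have the same mean and covariance. Let $F_k$ be the current value, $\Psi(X_k)$ or $Z_k$. The exponent is affine in the $j$th pair, and $F_j$ enters through $\lambda\rho_j$, where $\rho_j=2(ns)^{-1}\sum_{k\ne j}\langle F_j,F_k\rangle_w$.

Given $F_j$, the variable $\rho_j$ is a sum of independent centred terms. By Lemma \ref{lem:mom} and the Gaussian fourth moment formula, $\E\langle F_j,F_k\rangle_w^4\le Cs^4N^2$ and $\E(\E[\langle F_j,F_k\rangle_w^2|F_j])^2\le Cs^4N$ in all cases. Thus
\[
\E\rho_j^2\le4/n,\qquad \E\rho_j^4\le C(N^2/n^3+N/n^2).
\]
The Cauchy--Schwarz inequality gives $\sum_j\E|\rho_j|^3\le C(N^2/n^2+N/n)^{1/2}\to0$.

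The Taylor terms of order at most two cancel in each replacement. The remainders are controlled by $m(y)=\min(y^2,|y|^3)$, which satisfies $m(y+y')\le8m(y)+8m(y')$. Dominated convergence gives $n\E m(a(X)/\sqrt n)\to0$, and likewise for $W(a)$. So the total error tends to zero.

After all replacements, $U_A$ has become $(ns)^{-1}\{\|\sum_AZ_j\|_w^2-\sum_A\|Z_j\|_w^2\}$. The second sum has variance $2|A|s^2$ and may be replaced by its mean.
\end{proof}

\subsection{The estimated scale}
Put $\hat\tau=\log\hat\sigma$ and $V_j=X_j/\hat\sigma$. Let $\mathbf X^A$ have coordinates $V_j$ for $j\in A$ and $X_j$ for $j\notin A$, and let $Q_n$ be its law under $P^n$. For $z\in\R^n$ put
\[
a_n(z)=\Delta_A(h_\sigma;z),\qquad d_n(z)=\big[I^{-1}\{\Delta_A(h;z)+\Delta_{A^c}(h;z)\}\big]_2 .
\]

\begin{lem}\label{lem:scale}
There are functions $L_n\ge0$, uniformly integrable under $P^n$, such that $Q_n-L_nP^n\to0$ in total variation and, under $P^n$,
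\begin{equation}\label{eq:L}
L_n=\frac1{1-p}\exp\Big\{-\frac{a_nd_n}{1-p}-\frac{pI_{22}d_n^2}{2(1-p)^2}\Big\}+o_P(1).
\end{equation}
In particular $Q_n$ is contiguous to $P^n$.
\end{lem}
\begin{proof}
Define
\[
\Lambda_z(\nu,\tau_1,\tau_2,\beta)=\frac1n\sum_{j\in A}h(z_je^{-\tau_1}-\nu;\beta)+\frac1n\sum_{j\notin A}h(z_je^{-\tau_2}-\nu;\beta).
\]
With $\nu=\mu/\sigma$ and $\tau=\log\sigma$, the likelihood equations are $\Lambda_z(\nu,\tau,\tau,\beta)=0$. By (\ref{eq:h}) and the uniform law of large numbers, the derivative of $\Lambda_z$ converges in $P^n$-probability, uniformly near $(0,0,0,\alpha)$, to a continuous limit. At that point the limit is the linear map
\begin{equation}\label{eq:der}
(d\nu,d\tau_1,d\tau_2,d\beta)\mapsto-I\,(d\nu,\ p\,d\tau_1+(1-p)\,d\tau_2,\ d\beta)^\top .
\end{equation}
Take a small $\delta>0$, and then a small closed cube centred at $(0,0,0,\alpha)$. Let $O_n$ be the set of $z$ for which $|\Lambda_z(0,0,0,\alpha)|<n^{-1/3}$ and the derivative differs from (\ref{eq:der}) by less than $\delta$ on the cube. Then $O_n$ is open and $P^n(O_n)\to1$.

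For $z\in O_n$ and large $n$, the equation $\Lambda_z(\nu,0,\tau,\beta)=0$ has exactly one root $(\tilde\nu,\tilde\tau,\tilde\beta)$ in the cube. This root is within $O(n^{-1/3})$ of the centre and is continuously differentiable in $z$. Also $\sqrt n\,\tilde\tau=d_n/(1-p)+o_P(1)$. Put $x(z)=(e^{\tilde\tau}z_A,z_{A^c})$. Since
\[
\Lambda_{x(z)}(\nu,\tau,\tau,\beta)=\Lambda_z(\nu,\tau-\tilde\tau,\tau,\beta),
\]
the point $(\tilde\nu,\tilde\tau,\tilde\beta)$ solves the likelihood equations of the sample $x(z)$. It is the only solution in the cube of half the size, because the derivative there is close to $-I$.

Redefine $\hat\theta$ to be the solution in this smaller cube whenever there is exactly one. This changes $Q_n$ by $o(1)$ in total variation. Now $x(z)^A=z$ on $O_n$, so $z\mapsto x(z)$ is injective. Its Jacobian matrix is block triangular, with diagonal blocks $e^{\tilde\tau}(\mathrm{Id}+z_A\nabla_A\tilde\tau^\top)$ and $\mathrm{Id}$. The change of variables formula gives $Q_n\ge L_nP^n$, where
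\[
L_n(z)=1_{O_n}(z)\,\Big|1+\sum_{j\in A}z_j\frac{\partial\tilde\tau}{\partial z_j}\Big|\prod_{j\in A}\frac{e^{\tilde\tau}f(e^{\tilde\tau}z_j)}{f(z_j)} .
\]
Multiplying $z_A$ by $e^y$ is the same as putting $\tau_1=-y$. Implicit differentiation and (\ref{eq:der}) therefore show that the sum tends to $p/(1-p)$ in probability. The logarithm of the product is $-\sqrt n\,\tilde\tau a_n-pI_{22}n\tilde\tau^2/2+o_P(1)$. This proves (\ref{eq:L}).

The pair $(a_n,d_n)$ converges to a centred normal pair $(a,d)$ with variances $pI_{22}$ and $I^{22}=(I^{-1})_{22}$ and covariance $p$. Given $d$, the limit of (\ref{eq:L}) has conditional mean
\[
\frac1{1-p}\exp\Big\{-\frac{d^2}{2I^{22}}\Big(\frac1{(1-p)^2}-1\Big)\Big\},
\]
and the expectation of this is $1$. Since $\E L_n\le1$, Fatou's lemma gives $\E L_n\to1$. Hence $L_n$ is uniformly integrable, and the nonnegative measure $Q_n-L_nP^n$ has mass tending to zero.
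\end{proof}

Let $\mathbf V=(V_1,\dots,V_n)$. For every centred $a\in L^2(P)$ we have
\begin{equation}\label{eq:shift}
\Delta_A(a;\mathbf X)-\Delta_A(a;\mathbf V)=p\sqrt n\,\hat\tau\,\E[ah_\sigma]+o_P(1).
\end{equation}
If $a$ is smooth and constant outside a compact set, this is Taylor's formula together with $\E[Xa'(X)]=\E[ah_\sigma]$. The general case follows by approximation in $L^2(P)$, using Chebyshev's inequality and the uniform integrability of $L_n$.

\subsection{Proof of Theorem \ref{thm:gauss}}
\emph{Step 1: reduction to a $U$-statistic.} Let $\hat\nu=\hat\mu/\hat\sigma$. Multiplying by $e^{it\hat\nu}$ inside the modulus in (\ref{eq:D}), we get $D_{n,w}=\|Z_n+R_n\|_w^2$, where $Z_n=n^{-1/2}\sum_j\Psi(V_j)$ and
\[
R_n(t)=\sqrt n\{\Phi(t)-e^{it\hat\nu}\Phi(t;\hat\alpha)\}+\nabla\Phi(t)^\top I^{-1}n^{-1/2}\sum_jh(V_j;\alpha).
\]
The equations $\sum_jh(V_j-\hat\nu;\hat\alpha)=0$ give
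\[
n^{-1/2}\sum_jh(V_j;\alpha)=I\sqrt n(\hat\nu,0,\hat\alpha-\alpha)^\top+o_P(1).
\]
A second order expansion of $e^{it\nu}\Phi(t;\beta)$ in $(\nu,\beta)$ now yields $|R_n(t)|\le o_P(1)v(t)^{1/2}b(t)$, uniformly in $t$. By (\ref{eq:sum}), $\|R_n\|_w^2=o_P(s)$.

For either half $A$ of the sample,
\[
\E\int|\Delta_A(\Psi_t;\mathbf X)|\,v^{1/2}b\,dw\le C\int vb\,dw\le Cs .
\]
By contiguity the same integral with $\mathbf V$ in place of $\mathbf X$ is $O_P(s)$. Hence $\langle Z_n,R_n\rangle_w=o_P(s)$. Lemma \ref{lem:mom} and contiguity, again applied to each half, give $n^{-1}\sum_jK(V_j,V_j)=\E D_w+o_P(s)$. Writing $U_n=U_{\{1,\dots,n\}}$, we conclude that
\begin{equation}\label{eq:DU}
(D_{n,w_n}-\E D_{w_n})/s=U_n(\mathbf V)+o_P(1).
\end{equation}

\emph{Step 2: removal of a small part of the sample.} Let $A=\{j\le pn\}$ with $3/4<p<1$. The difference $U_n-U_A$ is a sum over pairs with at least one index above $pn$. Split it according to whether the smaller index is at most $n/2$. The first part involves only $A'=\{j\le n/2\}\cup\{j>3n/4\}$, and the second only $A''=\{j>n/2\}$.

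At $\mathbf X$, each part is centred with variance at most $4(1-p)+o(1)$. The sets $A'$ and $A''$ do not depend on $p$. Lemma \ref{lem:scale} for these two sets therefore gives
\begin{equation}\label{eq:p}
\lim_{p\to1}\limsup_{n\to\infty}P^n\big(|U_n(\mathbf V)-U_A(\mathbf V)|>\delta\big)=0\qquad\text{for every }\delta>0 .
\end{equation}

\emph{Step 3: the joint limit.} By tightness it suffices to consider subsequences along which
\[
\big((D_{w_n}-\E D_{w_n})/s,\ W(\Pi g)\big)\stackrel D\longrightarrow(U,\Delta)
\]
and each $\gamma_j(w_n)/s$ converges to some $e_j$. Then $U$ has the law of $e_0\xi_0+\sum_{j\ge1}e_j(\xi_j^2-1)$ with $e_0^2+2\sum_{j\ge1}e_j^2=2$, so it has no atoms.

The functions $\Psi_t$ and $\Pi g$ are orthogonal to $h$. By Lemma \ref{lem:lind}, for $z\sim P^n$ the pair $(U_A(z),\Delta_A(\Pi g;z))$ converges to $(pU,\sqrt p\Delta)$ and is asymptotically independent of $S(z)=(\Delta_A(h;z),\Delta_{A^c}(h;z))$. The density (\ref{eq:L}) is asymptotically a continuous function of $S(z)$. So both statements remain true for $z=\mathbf X^A$.

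By (\ref{eq:shift}), $\Delta_A(\Pi g;\mathbf V)=\Delta_A(\Pi g;\mathbf X)+o_P(1)$. Applying (\ref{eq:shift}) to $h$ and using $\sqrt n\hat\tau=[I^{-1}\Delta_n(h)]_2+o_P(1)$, we find $(1-p)\sqrt n\hat\tau=d_n(\mathbf X^A)+o_P(1)$. Thus $\Delta_n(h)$ is asymptotically a linear function of $S(\mathbf X^A)$. Letting $p\to1$ and using (\ref{eq:DU}) and (\ref{eq:p}), we see that
\[
\big((D_{n,w_n}-\E D_{w_n})/s,\ \Delta_n(\Pi g)\big)\stackrel D\longrightarrow(U,\Delta),
\]
asymptotically independently of $\Delta_n(h)$.

Since $g-\Pi g$ is a linear combination of the components of $h$, the pair $((D_{n,w_n}-\E D_{w_n})/s,\Delta_n(g))$ has the same limit as $((D_{w_n}-\E D_{w_n})/s,W(g))$. Apply Le Cam's third lemma to the first pair and the Cameron--Martin formula to the second. It follows that $D_{n,w_n}$ under $P_{n,g}$ and $\|Z+u_g\|_{w_n}^2$ have the same limit after this standardization. The limit is absolutely continuous with respect to the law of $U$, so it has no atoms, and the distribution functions converge uniformly. \qed

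\subsection{Proof of Corollary \ref{cor:range}}
There is a $t_0$ such that
\begin{equation}\label{eq:far}
|\Gamma(t,t')|\ge1/3\qquad\text{for } t\ge t_0,\ |t'-t|\le1,
\end{equation}
because $\Gamma(t,t')-\Phi(t-t')\to0$ there as $t\to\infty$. The weight $e^{-\kappa|t|}$ has mass $2/\kappa$. For $\kappa\le1$, (\ref{eq:far}) gives $s^2\ge c/\kappa$. For $\kappa\ge1$, Lemma \ref{lem:block} with $B\ni1/\kappa$ gives $s\ge c\kappa^{-1-\alpha}$. Hence $N\le C\max(\kappa^{-1/2},\kappa^\alpha)$, which proves (i).

In (ii) we may assume $t_n\le1\le T_n$. Lemma \ref{lem:block} gives $w([-1,1])\le Cst_n^{-\alpha}$. Since $k(x)\ge k(0)/2$ for $|x|\le1/T_n$, (\ref{eq:k}) gives $k(0)\le CsT_n^{1/2}$. Thus $N\le C(t_n^{-\alpha}+T_n^{1/2})$. \qed

\section{Proof of Theorem \ref{thm:bound}}
We first show, by a separation argument of the kind used for Pietsch's domination theorem, that
\begin{equation}\label{eq:dual}
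r(g)^2=R^2:=\sup_w\|u_g\|_w^2/\gamma_1(w).
\end{equation}
Integrating the constraint in (\ref{eq:r}) gives $\|u_g\|_w^2\le\gamma_1\sum_i\|g_i\|^2$. Hence $R\le r(g)$.

Conversely, let $\mathcal C$ be the set of positive operators $S$ on $\G$ with trace at most $R^2$. It is convex and weak$^*$ compact. For each $t$ the functional
\[
F_S(t)=\langle S\re\Psi_t,\re\Psi_t\rangle+\langle S\im\Psi_t,\im\Psi_t\rangle
\]
is linear and weak$^*$ continuous in $S$, and it is even in $t$. For every finitely supported weight,
\[
\max_{S\in\mathcal C}\int F_S\,dw=R^2\gamma_1(w)\ge\|u_g\|_w^2 .
\]
By the minimax theorem, for every finite set of frequencies some $S\in\mathcal C$ satisfies $F_S\ge|u_g|^2$ on that set. By compactness one $S$ does so for all $t$. Its spectral decomposition $S=\sum_ig_i\otimes g_i$ is admissible in (\ref{eq:r}), and (\ref{eq:dual}) follows.

By Theorem \ref{thm:gauss} it suffices to study $\Pr(\|Z+u_g\|_w^2>c)$ when $\Pr(D_w>c)\le\zeta'$, uniformly in $w$, and then let $\zeta'\downarrow\zeta$. This probability is the same for $g$ and $-g$. The Neyman--Pearson lemma for the equal mixture of these two shifts gives the first bound in (i), which is strictly smaller than $\pi^*(\zeta,g)$.

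Write $r=r(g)$. We have $\|Z+u_g\|_w^2=\sum_j\gamma_j(\xi_j+\delta_j)^2$, where $\sum_j\gamma_j\delta_j^2=\|u_g\|_w^2\le\gamma_1r^2$. By the Poisson mixture representation of the noncentral $\chi^2$ law, $(\xi+\delta)^2$ is distributed as $\xi^2$ plus an independent nonnegative variable with mean $\delta^2$ and variance $4\delta^2$. Hence
\[
\|Z+u_g\|_w^2\stackrel D=D_w+\gamma_1J,\qquad J\ge0,\quad \E J\le r^2,\quad\Var J\le4r^2,
\]
with $J$ independent of $D_w$.

The function $\bar F(y)=\Pr(\xi^2>y)$ is log-convex on $[0,\infty)$. So $\bar F(x-y)\bar F(y)\le\bar F(x)$ for all $x\in\R$ and $y\ge0$. The normal hazard rate is at most $x+1$ for $x\ge0$, so $\bar F(y)\ge e^{-y/2-\sqrt y}$. Conditioning on $J,\xi_2,\xi_3,\dots$, we obtain
\begin{equation}\label{eq:pow}
\Pr(\|Z+u_g\|_w^2>c)\le\E\min\{1,\zeta'e^{J/2+\sqrt J}\}.
\end{equation}
Since $\min(1,\zeta'e^y)\le\zeta'+y$ for $y\ge0$, the second bound in (i) follows.

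For (ii), replace $g$ by $c_\zeta g$. If $r<1$, Chebyshev's inequality gives $J\le(1+r^2)c_\zeta^2/2$ with probability tending to one, uniformly in $w$. On this event
\[
\zeta e^{J/2+\sqrt J}\le\exp\{-(1-r^2)c_\zeta^2/4+c_\zeta\}\to0,
\]
so (\ref{eq:pow}) tends to zero. If $r>1$, use (\ref{eq:dual}) to choose a fixed $w$ with $\|u_g\|_w^2>\gamma_1$. Since $\E e^{yD_w}<\infty$ for $y<1/(2\gamma_1)$, the upper $\zeta$ point of $D_w$ is at most $(\gamma_1+o(1))c_\zeta^2$. On the other hand $\|Z+c_\zeta u_g\|_w^2/c_\zeta^2\to\|u_g\|_w^2$. So the power tends to one. \qed

\section{Proof of Theorem \ref{thm:attain}}
\subsection{Even scores}
Take $T_n=nN_n$, so that $T_n/n^2\to\infty$ and $T_n^{1/2}=o(N_n)$. We first keep $q$ in (\ref{eq:wn}) fixed, allow constants to depend on it, and put $q_n(t)=q(t)\chi(t/T_n)$.

The mass of $w_n$ is $O(n^{-1/4}T_n^3)$. For a small $\delta>0$ we have $w_n\ge cn^{-1/4}T_n^2$ on $[\delta T_n,2\delta T_n]$. By (\ref{eq:far}), $s(w_n)\ge cn^{-1/4}T_n^{5/2}$. Hence $N(w_n)=O(T_n^{1/2})=o(N_n)$.

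The function $x\mapsto\int e^{itx}q_n(t)dt$ vanishes outside the $1/T_n$-neighbourhood of $\{0,\pm x_1,\dots,\pm x_L\}$. The probability that some $X_j-X_k$, $j\ne k$, falls in this set is $O(n^2/T_n)\to0$. Divide the indices into thirds, and apply Lemma \ref{lem:scale} to the three unions of two thirds. With probability tending to one, no $Y_j-Y_k=V_j-V_k$ with $j\ne k$ falls in the set either. On this event
\[
n\int|\Phi_n|^2q_n\,dt=\int q_n\,dt .
\]
Write $\hat\Phi=\Phi(\cdot\,;\hat\alpha)$ and use $|\Phi_n-\hat\Phi|^2=|\Phi_n|^2-\hat\Phi^2-2\hat\Phi\re(\Phi_n-\hat\Phi)$. The weight $e^{-\kappa|t|}$ contributes $O_P(1)$ by Theorem \ref{thm:gauss}. Therefore
\begin{equation}\label{eq:exp}
D_{n,w_n}=m_n(\hat\alpha)-2n^{3/4}\int\hat\Phi\,\re(\Phi_n-\hat\Phi)\,q_n\,dt+O_P(1),
\end{equation}
where $m_n(\beta)=n^{-1/4}\int\{1-n\Phi(t;\beta)^2\}q_n(t)\,dt$.

Since $|q_n-q|\le C(1+|t|^3)/T_n$, we may replace $q_n$ by $q$ in the integral in (\ref{eq:exp}). Define
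\begin{align*}
\ell(y;\beta)&=-2\int\cos(ty)\Phi(t;\beta)q(t)\,dt\\
&=4\pi c_0f''(y;\beta)-2\pi\sum_{l=1}^Lc_l\{f(y-x_l;\beta)+f(y+x_l;\beta)\},
\end{align*}
and $\ell=\ell(\cdot\,;\alpha)$. The middle term of (\ref{eq:exp}), divided by $n^{1/4}$, becomes
\[
\frac1{\sqrt n}\sum_j\Big\{\ell(Y_j;\hat\alpha)-\int\ell(y;\hat\alpha)f(y;\hat\alpha)\,dy\Big\}.
\]
The derivatives $\partial_y\ell$, $y\partial_y\ell$ and $\partial_\beta\ell$ are continuous and bounded for $\beta$ near $\alpha$. By Taylor's formula the last display equals
\[
\Delta_n(\ell-\E\ell)-\E[\ell h]^\top\sqrt n(\hat\theta-\theta)+o_P(1)=\Delta_n(\Pi\ell)+o_P(1).
\]
Also $-2\int\Phi\,\partial_\alpha\Phi\,q\,dt=\E[\ell h_\alpha]$. Expanding $m_n(\hat\alpha)$, we arrive at
\begin{equation}\label{eq:fixedq}
n^{-1/4}\{D_{n,w_n}-m_n(\alpha)\}=\Delta_n(\Pi\ell)+\sqrt n(\hat\alpha-\alpha)\E[\ell h_\alpha]+o_P(1).
\end{equation}
The second term on the right is absent under $H_2$.

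The functions $f(\cdot-x)+f(\cdot+x)$, $x\in\R$, span a dense subspace of the even part of $L^2(P)$. Indeed, if an even $a$ is orthogonal to all of them, then $(af)*f=0$, and $a=0$ because $\Phi$ has no zeros. Since $c_0>0$ may be arbitrarily small, there are $q^{(i)}$ whose functions $\ell^{(i)}$ converge to $g$ in $L^2(P)$. Then $\Pi\ell^{(i)}\to g$, and under $H_1$ also $\E[\ell^{(i)}h_\alpha]\to0$.

For each fixed $i$ we have proved (\ref{eq:fixedq}), and $w_n>0$ and $N(w_n)\le N_n$ for large $n$. Clearly also $w_n\to e^{-\kappa|t|}$ locally uniformly. If $i=i(n)\to\infty$ slowly enough, all these properties are preserved, and (\ref{eq:score}) follows. The statements on level and power follow from Le Cam's third lemma.

\subsection{Other scores}
Let $\varphi_n=1\{D_{n,w_n}>c_n\}$, and suppose that its power tends to $\pi^*(\zeta,g)$ along a subsequence. Let $M_n=dP_{n,g}/dP^n$ and $k_0=\exp(\|g\|z_\zeta-\|g\|^2/2)$. The variable $(1\{M_n>k_0\}-\varphi_n)(M_n-k_0)$ is nonnegative, and its expectation tends to zero along the subsequence. The limit law of $M_n$ has no atoms, so
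\[
\varphi_n-1\{\Delta_n(g)>\|g\|z_\zeta\}\stackrel P\longrightarrow0 .
\]
Both $\varphi_n$ and $P^n$ are invariant under reflection of the sample. The same relation therefore holds for $\check g(x)=g(-x)$. Hence the events $\{W(g)>\|g\|z_\zeta\}$ and $\{W(\check g)>\|g\|z_\zeta\}$ coincide almost surely. This forces $g=\check g$. \qed

\section{Proof of Theorem \ref{thm:semi}}\label{app:semi}
Suppose that $|a^{(j)}(t)|\le C|t|^{\alpha-j}e^{-|t|^\alpha/4}$ for $t\ne0$ and $j\le3$. In a smooth dyadic decomposition of $a$, the piece at scale $2^k$ has Fourier transform at most $C2^{k(1+\alpha)}\min\{1,(2^k|x|)^{-3}\}$. Summing over $k$ and using $a\in L^1$, we see that the Fourier transform of $a$ is $O((1+|x|)^{-1-\alpha})$.

For fixed $\omega$ this applies to $\partial_\epsilon\Phi_\epsilon$ and $\partial_\epsilon^2\Phi_\epsilon$, uniformly in $|\epsilon|\le1/2$. So the inverse transform of (\ref{eq:semi}) is $f\{1+\epsilon g_\omega^\circ+O(\epsilon^2)\}$, uniformly in $x$, with $g_\omega^\circ$ bounded. It is a probability density for small $|\epsilon|$, and $\epsilon=c/\sqrt n$ gives a local alternative with score $cg_\omega^\circ$. The Fourier transform of $g_\omega^\circ f$ is
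\[
u^\circ(t)=-|t|^\alpha\cos(\omega\log|t|)\,e^{-|t|^\alpha}.
\]

From now on constants do not depend on $\omega$. The primitive $F(x)=\int_{-\infty}^xg_\omega^\circ f$ has Fourier transform $iu^\circ(t)/t$. For $p>1$ close to $1$ this is bounded in $L^p(\R)$, uniformly in $\omega$, and $\partial_xh\in L^p(\R)$ by (\ref{eq:h}). The H\"older and Hausdorff--Young inequalities give
\[
|\E[hg_\omega^\circ]|=\Big|\int F\,\partial_xh\,dx\Big|\le C .
\]
Consequently $|u_{g_\omega}|\le|u^\circ|+C|\nabla\Phi|\le Cv^{1/2}b$. By (\ref{eq:sum}) and (\ref{eq:dual}), $r(g_\omega)\le C$. It also follows that $\|g_\omega\|^2\ge\|g_\omega^\circ\|^2-C$.

Finally, $1/f(x)\ge c|x|^{1+\alpha}\ge c'\omega^{1+\alpha}\{2-2\cos(x/\omega)\}^2$. By Plancherel's theorem,
\[
\|g_\omega^\circ\|^2=\int\frac{(g_\omega^\circ f)^2}{f}\,dx\ge c\,\omega^{1+\alpha}\int_1^2\big|u^\circ(t+1/\omega)-2u^\circ(t)+u^\circ(t-1/\omega)\big|^2dt .
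\]
On $[1,2]$ the second difference equals $2\{\cos(1/t)-1\}u^\circ(t)+O(1/\omega)$. By the Riemann--Lebesgue lemma the last integral has a positive limit as $\omega\to\infty$. \qed

\end{document}
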